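# SMOOTHED COMPLEXITY OF PARETO OPTIMIZATION IN DYNAMIC NETWORKS WITHOUT FIFO

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We study routing with a fixed number of objectives and no waiting, when travel times and costs may jump and a later departure may arrive earlier. In the worst case even approximation is NP-hard. Suppose that the data are bounded and Lipschitz between jumps, and that the jumps occur at independent random times with bounded densities. Let Λ bound the factor by which a route can magnify a small delay, so that Λ = 1 for step functions. We approximate the Pareto set additively in expected time Λ times a polynomial. If the links also carry independent random tolls, and the network is acyclic or has short time windows, we list the Pareto set exactly within such a bound. The linear dependence on Λ is optimal under the randomized Strong Exponential Time Hypothesis. For large Λ, perturbing the travel times as well does not make the problem easy: in a network with loops, finding a feasible route remains as hard as approximating a lattice problem in the worst case.*

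Keywords: Pareto optimization, dynamic network, dynamic programming, smoothed analysis, time-dependent cost function, lattice problems.

## 1. INTRODUCTION

Cooke and Halsey [6] solved time-dependent routing problems by dynamic programming on a time grid. Kostreva and Wiecek [10] and Hamacher, Ruzika and Tjandra [9] treated several objectives in this way. These methods are exact when the grid contains every arrival time, which may require exponentially many grid points. Under first-in-first-out (FIFO) assumptions no grid is needed [10], and an approximation scheme is known for a class of such costs [14].

Getachew, Kostreva and Lancaster [8] dispensed with both the grid and FIFO. Their algorithm alternates a backward phase, which uses lower bounds on the costs, with a forward phase, which evaluates the paths found. They conjectured that its complexity is within a polynomial of that of time-invariant dynamic programming. Unless P = NP, no algorithm achieves this in the worst case, since without FIFO and without waiting even earliest arrival is NP-hard (see Zeitz [22], who also reproves an earlier result of Orda and Rom).

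For several objectives, however, the time-invariant problem is itself exponential in the worst case. Its tractability is explained by smoothed analysis [20], in which arbitrary data are slightly perturbed at random. Beier and Vöcking [3] developed this analysis for binary programs with perturbed linear objectives or constraints. Röglin and Teng [19] proved that a fixed number of perturbed linear objectives gives polynomially many Pareto optima in expectation. Take $m$ variables, $p-1$ linear objectives whose coefficients have densities at most $\phi$, and one arbitrary objective. Moitra and O'Donnell [16] then obtained the bound $O(m^{2(p-1)}\phi^{p(p-1)/2})$, and Brunsch and Röglin [5] obtained $O(m^{2(p-1)}\phi^{p-1})$ for quasiconcave densities.

These results do not cover dynamic networks, where every objective may be nonlinear. Moreover, a small Pareto set does not give an algorithm, because a dominated subpath may begin an optimal path.

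This paper determines when the comparison proposed in [8] holds in the smoothed sense. The deciding quantity is the *expansion* Λ, which bounds the factor by which a sequence of links magnifies a small delay. Jumps do not contribute to it. In the model of Section 2, with a fixed number of objectives, the results are as follows.

1. If only the jump times are random, the Pareto set can be approximated additively in expected time Λ times a polynomial (Theorem 1).
2. If each link carries an independent random toll in every objective, the expected number of Pareto optimal simple paths is polynomial. The cost functions need only be bounded (Theorem 2).
3. With both kinds of randomness, the exact Pareto set can be listed in expected time Λ times a polynomial, in acyclic networks and in networks with short windows (Theorem 3).
4. In these algorithms Λ cannot be replaced by $\Lambda^{1-\beta}$ for any $\beta>0$, unless the randomized Strong Exponential Time Hypothesis fails (Theorem 4).
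5. Even if the coefficients of the travel times are also perturbed, a polynomial algorithm for networks with loops and unrestricted Λ would approximate the shortest independent vectors problem within $\tilde O(n^3)$ in every $n$-dimensional lattice (Theorem 5).

Our algorithm keeps the two phases of [8] but refines its relaxation between iterations. Successive refinement of a time discretization is also the principle of [4].

## 2. ALGORITHM DEVELOPMENT

### Notation, definitions, and terminology

**Network and routes**

The network has $m$ directed links, an origin $o$, and a destination $d$ with no outgoing links. Parallel links and loops are allowed. A *route* is a sequence $\Pi=(e_1,\dots,e_k)$ of at most $h$ consecutive links from $o$ to $d$, where $h$ is given. Nodes may be repeated. In an acyclic network we take $h=m$, and routes are simple paths.

**Link functions**

There are $p$ objectives, with $p$ fixed. A traveller who enters link $e$ at time $t$ leaves it at time $A_e(t)$ and pays $c_e(t)+\xi_e$. We assume, for all real $t$, that
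$$1\le A_e(t)-t\le H,\qquad c_e(t)\in[0,1]^p .$$
Each coordinate of $c_e$ is $L$-Lipschitz, where $L\ge1$. The *toll* $\xi_e\in[0,1]^p$ does not depend on time. No monotonicity is assumed.

**Events and windows**

There are $K\le 2m$ *events*, with times $\theta_1,\dots,\theta_K\in[-H,H]$. A link may have an opening event, a closing event, or both, in which case they are distinct. It can be entered only in its *window* $[\theta_{\rm open},\theta_{\rm close})$, where a missing end is infinite. One event may affect many links.

A link whose travel time or cost jumps is represented by parallel links with consecutive windows, one for each piece. The jumps may go in either direction.

**Route costs and Pareto optimality**

For a route $\Pi$ put $t_0=0$, $t_i=A_{e_i}(t_{i-1})$, and
$$\Gamma(\Pi)=\sum_{i=1}^k\bigl(c_{e_i}(t_{i-1})+\xi_{e_i}\bigr)\in[0,2h]^p .$$
These quantities do not depend on the event times. The route is *feasible* if each $t_{i-1}$ lies in the window of $e_i$. A feasible route is *Pareto optimal* if no feasible $\Pi'$ has $\Gamma(\Pi')\le\Gamma(\Pi)$ and $\Gamma(\Pi')\ne\Gamma(\Pi)$. We write $\mathbf 1$ for the all-ones vector.

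**Expansion**

We are given $\Lambda\ge1$ such that $A_{e_j}\circ\dots\circ A_{e_1}$ is Λ-Lipschitz for every sequence of at most $h$ consecutive links. For step functions one can take $\Lambda=1$. If the travel times $A_e(t)-t$ have slopes in $[-2,s]$, with $s\ge0$, one can take $\Lambda=(1+s)^h$.

**Random data**

The event times are independent, and each has a density bounded by $\phi\ge1$. The tolls are either fixed or *random*. In the second case their $mp$ coordinates are independent of each other and of the events, and have densities bounded by $\phi$. The distributions and all other data are arbitrary. Put
$$N=\max(2,m,h,H,L,\phi).$$

**Computation**

Arithmetic operations, roundings and evaluations of link functions each count as one step. The proofs use the density bound only for intervals of length at least $\varepsilon2^{-N^{O(1)}}$, where $\varepsilon$ is the accuracy chosen below. They therefore also apply to noise with polynomially many random bits. For rational piecewise linear data, each step then takes time polynomial in $N$ and the input length. The lower bounds refer to this bit model.

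## 3. THE ALGORITHM

The algorithm has an approximate version and an exact version. The first receives an accuracy $\varepsilon\in(0,1]$. The second uses $\varepsilon=1/(20p\phi m)$. Put $\bar r=\lceil h\log_2(m+1)\rceil$, so that there are at most $2^{\bar r}$ routes. Iterations $I_0,I_1,\dots$ are performed until one of them stops.

### Iteration $I_r$

Put
$$\gamma=\frac{\varepsilon}{8hL\,2^r},\qquad \eta=\frac{\gamma}{h\Lambda},\qquad \kappa=\frac{\varepsilon}{2h}.$$
Thus $\eta\le\gamma\le1/8$. Let $\lfloor\cdot\rfloor_a$ denote rounding down to a multiple of $a$ in each coordinate. The rounded times and the rounded cost of a route are
$$\hat t_0=0,\qquad \hat t_i=\lfloor A_{e_i}(\hat t_{i-1})\rfloor_\eta,\qquad \Gamma_r(\Pi)=\sum_i\lfloor c_{e_i}(\hat t_{i-1})+\xi_{e_i}\rfloor_\kappa .$$

Let $W_e^+$ be the window of $e$ widened by $\gamma$ at both ends, and let $W_e^-$ be the window narrowed by $\gamma$ at both ends. A route is *plausible* if $\hat t_{i-1}\in W^+_{e_i}$ for all $i$. It is *safe* if $\hat t_{i-1}\in W^-_{e_i}$ for all $i$.

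**Backward phase.** Consider $0\le l\le h$, multiples $t$ of $\eta$ in $[0,(h-l)H]$, and vectors $y\in[0,2h]^p$ of multiples of $\kappa$. Put $F_l^\pm(d,t,y)=1$ if $y=0$, and $0$ otherwise. For $v\ne d$ put $F_0^\pm(v,t,y)=0$ and
$$F_l^\pm(v,t,y)=\sum_{e=(v,v'):\ t\in W_e^\pm}F_{l-1}^\pm\bigl(v',\ \lfloor A_e(t)\rfloor_\eta,\ y-\lfloor c_e(t)+\xi_e\rfloor_\kappa\bigr).$$
Terms with a negative cost coordinate are zero. Then $F_h^+(o,0,y)$ counts the plausible routes of rounded cost $y$, and $F_h^-(o,0,y)$ counts the safe ones. These routes can be traced by following nonzero entries. Let
$$Y^\pm=\{y:F_h^\pm(o,0,y)>0\}.$$

**Forward phase, approximate version.** If $Y^+=Y^-$, output one safe route for each $y\in Y^-$, and STOP. Otherwise, if $r=\bar r$, evaluate all plausible routes, output one feasible route for each rounded cost that has one, and STOP.

**Forward phase, exact version.** A plausible route $\Pi$ is a *candidate* if no $y\in Y^-$ satisfies $y\le\Gamma_r(\Pi)-3\varepsilon\mathbf 1$. Count the candidates from the table. If there are at most $2^r$, trace and evaluate them all, discard the infeasible ones, output the nondominated ones among the rest, and STOP.

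Both versions stop by iteration $I_{\bar r}$.

## 4. AN EXAMPLE

Take one objective and a chain of $n$ stages. Each stage has two parallel links, with travel times 2 and 4 and cost 0. A last link costs 0 during $[\theta_1,\theta_2)$ and costs 1 before and after. In our notation it consists of three parallel links.

Let $\theta_1$ be uniform on $[2n+\frac14,2n+\frac34]$, let $\theta_2$ be uniform on $[2n+\frac54,2n+\frac74]$, and let all tolls be uniform on $[0,1/(2n+2)]$. Every path reaches the last link at an even time, so it misses the cheap period.

The algorithm of [8] first costs each link at its infimum. Every path then has apparent cost at most $1/2$ and true cost at least 1. That algorithm stops only when an apparently best path carries its true cost, so it evaluates all $2^n$ paths. Perturbation alone therefore does not make it efficient.

In the algorithm of Section 3, the plausible, safe and feasible routes already coincide in iteration $I_0$. The approximate version stops at once. In the exact version every candidate is within $5\varepsilon$ of the optimum, and by Theorem 2 the expected number of candidates is at most 3.

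## 5. THEORETICAL RESULTS

We first compare the rounded routes with the true ones.

**LEMMA 1:** *In every iteration, safe routes are feasible and feasible routes are plausible. Every route satisfies $\|\Gamma_r(\Pi)-\Gamma(\Pi)\|_\infty\le\varepsilon$ and $\hat t_i-\hat t_{i-1}\ge7/8$.*

*Proof:* Fix $i$. For $0\le l\le i$, let $u_l$ be the time obtained by starting at $\hat t_l$ and following $e_{l+1},\dots,e_i$ without rounding. Then $u_0=t_i$, $u_i=\hat t_i$, and
$$|u_l-u_{l-1}|\le\Lambda\,|\hat t_l-A_{e_l}(\hat t_{l-1})|\le\Lambda\eta .$$
Hence $|\hat t_i-t_i|\le\gamma$, which gives both inclusions. The cost error is at most $h(\kappa+L\gamma)\le\varepsilon$. Finally, $\hat t_i-\hat t_{i-1}\ge1-\eta$. □

Exponentially many routes may pass close to an event. The next lemma shows that, in any fixed family, this rarely affects whether a feasible route exists. It plays the part of the loser and feasibility gaps of [3].

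**LEMMA 2:** *Fix an iteration and a family $\mathcal R$ of routes that does not depend on the event times. The probability that $\mathcal R$ contains a plausible route but no safe route is at most $28KH\phi\gamma$.*

*Proof:*

A. Fix a route and an event $j$. Let $a$ be the largest rounded entry time on a link closed by $j$, or $-\infty$ if there is none. Let $b$ be the smallest rounded entry time on a link opened by $j$, or $+\infty$ if there is none. Plausibility requires $\theta_j\in(a-\gamma,b+\gamma]$, and safety requires $\theta_j\in(a+\gamma,b-\gamma]$.

Suppose the first interval is nonempty. If $a$ and $b$ are finite, they belong to different positions of the route, so $|a-b|\ge7/8$. Since $b>a-1/4$, it follows that $b\ge a+7/8$. In all cases the second interval has length at least $1/2$, and the first lies within distance $2\gamma$ of it.

B. Let $E_j$ be the condition that some route of $\mathcal R$ meets the safety requirements for events $1,\dots,j$ and the plausibility requirements for the others. Then $E_0\supseteq\dots\supseteq E_K$, and we must bound $\Pr(E_0\setminus E_K)$.

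Fix all event times except $\theta_j$. By part A, the values of $\theta_j$ for which $E_j$ holds form a finite union $V$ of intervals of length at least $1/2$. The values for which $E_{j-1}$ holds lie within $2\gamma$ of $V$.

At most $4H+3\le7H$ components of $V$ meet $[-H-\frac14,H+\frac14]$. So $E_{j-1}\setminus E_j$ confines $\theta_j$ to at most $14H$ intervals of length $2\gamma$. This has probability at most $28H\phi\gamma$. Summing over $j$ gives the lemma. □

**THEOREM 1:** *Let the event times be random and the tolls be fixed or random. The approximate version always outputs feasible routes, and the cost vector of every feasible route is within $2\varepsilon$, in each coordinate, of that of an output route. The expected running time is $\Lambda\,(N/\varepsilon)^{O(p)}$.*

*Proof:* By Lemma 1, the output routes are feasible, and every feasible route has the same rounded cost as one of them. This gives the first assertion.

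There are at most $M=(4h^2/\varepsilon+1)^p$ rounded cost vectors. Condition on the tolls, and apply Lemma 2 to each family $\{\Pi:\Gamma_r(\Pi)=y\}$. For the sets defined in iteration $I_r$ we obtain
$$\Pr(Y^+\ne Y^-)\le 28MKH\phi\gamma\le 2^{-r}(N/\varepsilon)^{O(p)}. \tag{1}$$
This bound does not involve Λ.

The number of grid times is at most $hH/\eta+1$, so iteration $I_r$ takes $2^r\Lambda(N/\varepsilon)^{O(p)}$ steps. This includes the enumeration when $r=\bar r$. For $r\ge1$, the iteration is performed only if $Y^+\ne Y^-$ in iteration $I_{r-1}$. By (1), each iteration therefore contributes $\Lambda(N/\varepsilon)^{O(p)}$ to the expected time. There are at most $\bar r+1=N^{O(1)}$ iterations. □

### The number of nearly optimal routes

For the exact version we must count the routes that are nearly Pareto optimal, when all objectives are nonlinear. The conditioning argument below descends from the isolation lemma [17] and the generalized winner gaps of [19].

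A family $\mathcal X$ of sets *shatters* a set $I$ if every subset of $I$ has the form $X\cap I$ with $X\in\mathcal X$. Pajor's lemma [18] states that a family $\mathcal X$ of subsets of a finite set shatters at least $|\mathcal X|$ sets.

**THEOREM 2:** *Let $\mathcal S$ be a family of subsets of an $m$-element set, and let $g:\mathcal S\to\mathbb R^p$ be arbitrary. Let the elements carry random tolls $\xi_e$, and suppose that*
$$C(X)=g(X)+\sum_{e\in X}\xi_e$$
*always lies in $[0,R]^p$. Put $\delta=1/(4p\phi m)$. Call $X\in\mathcal S$ nearly efficient if no $X'\in\mathcal S$ has $C(X')\le C(X)-\delta\mathbf 1$. Then the expected number of nearly efficient sets is at most*
$$3\,(8p\phi mR+2)^{p-1}.$$
*In particular, take any network with arbitrary travel times, arbitrary cost functions into $[0,1]^p$, and random tolls. Among its simple paths from $o$ to $d$ with at most $h$ links, the expected number of Pareto optimal ones is at most $3(16p\phi mh+2)^{p-1}$.*

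*Proof:* Assume that $\mathcal S$ is nonempty.

A. For $y\in\mathbb R^p$ put
$$\psi_y(X)=\max_i\,(C_i(X)-y_i),\qquad \mathcal X_y=\{X\in\mathcal S:\psi_y(X)<\min_{\mathcal S}\psi_y+2\delta\}.$$
Let $X$ be nearly efficient, and choose $y_i=\lfloor C_i(X)-C_p(X)\rfloor_\delta$. Then $\psi_y(X)<C_p(X)+\delta$. A set $X'$ with $\psi_y(X')\le C_p(X)-\delta$ would satisfy $C(X')\le C(X)-\delta\mathbf 1$, so there is none. Hence $X\in\mathcal X_y$.

Since $y_p=0$, the vector $y$ belongs to a fixed list of at most $(2R/\delta+2)^{p-1}$ vectors. It remains to prove $\mathbb E|\mathcal X_y|\le3$ for fixed $y$.

B. Let $G:\mathbb R^p\to\mathbb R$ be nondecreasing, with $G(u+s\mathbf 1)=G(u)+s$ for all real $s$. We claim that
$$\Pr\bigl(a\le G(\xi_e)<a+\ell\bigr)\le p\phi\ell. \tag{2}$$
The set $D=\{u:G(u)<a+\ell\}$ is closed downwards. The condition in (2) says that $\xi_e\in D$ and $\xi_e+\ell\mathbf 1\notin D$. Add $\ell$ to the coordinates one at a time. One of these $p$ steps leaves $D$. Given the other coordinates, leaving at step $i$ confines coordinate $i$ to an interval of length $\ell$. This proves (2).

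C. Fix a set $I$ and condition on the tolls outside $I$. We may assume that $\mathcal S$ shatters $I$, since otherwise $\mathcal X_y$ cannot. For $J\subseteq I$ define
$$G_J(u)=\min_{X\in\mathcal S:\ X\cap I=J}\ \max_i\Bigl(g_i(X)+\sum_{e\in X\setminus I}\xi_{e,i}+u_i-y_i\Bigr).$$
These functions are now fixed, and they satisfy the hypotheses of part B.

If $\mathcal X_y$ shatters $I$, then $G_\varnothing(0)$ and all the numbers $G_{\{e\}}(\xi_e)$, $e\in I$, lie in $[\min\psi_y,\ \min\psi_y+2\delta)$. Therefore
$$|G_{\{e\}}(\xi_e)-G_\varnothing(0)|<2\delta\qquad\text{for all }e\in I.$$
These $|I|$ conditions are independent. By (2), each has probability at most $4p\phi\delta=1/m$. Pajor's lemma now gives
$$\mathbb E|\mathcal X_y|\le\sum_I m^{-|I|}=(1+1/m)^m<3 .$$

For the last assertion, a simple path is determined by its set of links, and a Pareto optimal path is nearly efficient. Take $R=2h$. □

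### The exact Pareto set

We say that a network has *short windows* if every window has length at most $1/2$ for all outcomes of the events. This describes an arbitrary graph over a finite horizon in which time is cut into short periods with random boundaries, and the tolls are drawn afresh in each period.

**THEOREM 3:** *The exact version always outputs precisely the Pareto optimal routes. Suppose that the event times and the tolls are random, and that the network is acyclic or has short windows. Then the expected running time is $\Lambda\,N^{O(p)}$.*

*Proof:*

A. A Pareto optimal route $\Pi$ is plausible. If it were not a candidate, Lemma 1 would give a feasible $\Pi'$ with $\Gamma(\Pi')\le\Gamma(\Pi)-\varepsilon\mathbf 1$. So every Pareto optimal route is a candidate. Every other feasible route is dominated by a Pareto optimal one. The output is therefore correct.

B. A plausible route repeats no link and is determined by its set of links. This is clear in an acyclic network.

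With short windows, each $W_e^+$ has length at most $3/4$, whereas successive rounded times differ by at least $7/8$. So no link is repeated. Suppose that $e$ precedes $e'$ in one plausible route and follows it in another. Adding the two differences of entry times gives $|W_e^+|+|W_{e'}^+|\ge7/4$, which is impossible. The order is thus determined.

C. Fix $r$. Let $Z_r$ be the number of plausible routes $\Pi$ for which no plausible $\Pi'$ has $\Gamma(\Pi')\le\Gamma(\Pi)-5\varepsilon\mathbf 1$. The family of plausible routes depends on the events but not on the tolls. Condition on the events. By part B and Theorem 2, with $\delta=5\varepsilon$, we have $\mathbb E Z_r\le N^{O(p)}$.

Suppose that $Y^+=Y^-$, and let $\Pi$ be a plausible route not counted by $Z_r$. Then some plausible $\Pi'$ has $\Gamma_r(\Pi')\le\Gamma_r(\Pi)-3\varepsilon\mathbf 1$, and $\Gamma_r(\Pi')\in Y^-$. So $\Pi$ is not a candidate. By (1) and Markov's inequality,
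$$\Pr(\text{more than }2^r\text{ candidates})\le\Pr(Y^+\ne Y^-)+\Pr(Z_r>2^r)\le2^{-r}N^{O(p)}.$$

D. The nondominated vectors among $2^r$ given ones can be found in $O(2^r(r+1)^p)$ steps [11]. Iteration $I_r$ therefore takes $2^r\Lambda N^{O(p)}$ steps. By part C it is reached with probability at most $2^{-r}N^{O(p)}$. Summing over $r\le\bar r$ proves the theorem. □

In particular, for step functions on an acyclic network, the class of the example in [8], the smoothed problem is solved exactly in expected time polynomial in $N$.

### The dependence on the expansion

Abboud, Bringmann, Hermelin and Shabtay [1] proved the following. Under the Strong Exponential Time Hypothesis (SETH), for every $\beta>0$ there is $\beta'>0$ such that Subset Sum with $n$ numbers and target $T$ cannot be solved in time $O(T^{1-\beta}2^{\beta'n})$. Their reduction also applies to randomized algorithms under the randomized form of SETH.

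Both versions of our algorithm decide whether a feasible route exists.

**THEOREM 4:** *Assume randomized SETH, and let $\beta>0$. No algorithm decides the existence of a feasible route in expected time $\Lambda^{1-\beta}N^{O(1)}$. This holds for acyclic networks with random events and tolls, and piecewise linear travel times with slopes 0 and 1.*

*Proof:* Let positive integers $a_1,\dots,a_n\le T$ and the target $T$ be given. Form a chain of $n$ stages, where stage $i$ has parallel links with travel times 2 and $2+a_i/T$.

Put $k=\lceil\log_2T\rceil$ and $\rho_j=2n+2j-1$. Append $k$ links, the $j$-th with travel time $2+(t-\rho_j)$ truncated to $[1,3]$. Append a last link with travel time 1. It opens at a uniform time in $\rho_{k+1}+[-\frac34,-\frac14]$ and closes at a uniform time in $\rho_{k+1}+[\frac14,\frac34]$. No other link has a window.

A subset with sum $T$ leaves the chain at time $\rho_1$ and reaches the last link at time $\rho_{k+1}$. Any other subset deviates from $\rho_1$ by at least $1/T$. This deviation doubles on each of the next $k$ links until its absolute value is at least 1, and it never shrinks. So for every outcome of the events, a feasible route exists exactly when some subset has sum $T$.

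Here $\Lambda=2^k\le2T$ and $N=O(n+\log T)$. The supposed algorithm would solve Subset Sum in expected time $T^{1-\beta}(n+\log T)^{O(1)}$, contrary to [1]. □

*Remark:* Three other restrictions are needed even when $\Lambda=1$. For the first two, delete the $k$ doubling links above.

- With fixed event times, the last window $[2n+1,\ 2n+1+1/T)$ makes feasibility NP-hard.
- Without tolls, the last cost $\min(1,|t-2n-1|)$, with no window, makes exact optimization NP-hard.
- If simple paths are required in a cyclic network, unit travel times and a last link that opens late encode the Hamiltonian path problem, even when the opening time is random.

### Perturbing all the data

Theorem 4 relies on exact travel times. One might expect its difficulty to disappear when these are perturbed too. We show that it does not.

In this subsection each link has a constant cost, possibly a window, and the travel time $b+s(t-\rho)$ truncated to $[1,4]$. The number $\rho$ is a fixed reference time. A *full perturbation* adds independent noise to every $b$, every $s$, every cost and every end of a window. The noise is uniform on the multiples of $2^{-B}$ in $[-\sigma,\sigma]$.

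The shortest independent vectors problem (SIVP) asks for $n$ linearly independent vectors of an $n$-dimensional lattice, the longest of which is as short as possible. We use the following form [7, 15] of Ajtai's theorem [2].

**(SIS)** Let $m'$, $\beta$ and a prime $q\ge\beta\cdot\omega(\sqrt{n\log n})$ be polynomially bounded in $n$. Suppose that an oracle, given a uniform matrix $A\in\mathbb Z_q^{n\times m'}$, finds with non-negligible probability an integer vector $z\ne0$ with $Az\equiv0\pmod q$ and $\|z\|_2\le\beta$. Then a randomized polynomial-time algorithm with this oracle approximates SIVP within $\beta\cdot\tilde O(\sqrt n)$ in every $n$-dimensional lattice.

Random subset sums have been connected with lattices before; see [21] for real weights. The new ingredient here is a network that produces an exact subset sum although all its slopes are perturbed.

**THEOREM 5:** *For all large $n$ one can construct, in polynomial time, a network with loops and $O(n^2)$ links with the following properties. Perturb it fully, with $\sigma=(2n^2)^{-3}$ and any polynomially bounded $B\ge n^2$.*

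*(a) The perturbed network has $N=O(n^6)$ and $\Lambda=2^{\Theta(n\log n)}$. It has a feasible route with probability $1-o(1)$.*

*(b) If a randomized algorithm finds a feasible route in time $T(n)$ with probability at least $1/2$, then SIVP can be approximated within $\tilde O(n^3)$, in the worst case, in randomized time $T(n)\,n^{O(1)}$.*

*Proof:* Put $\nu=2n^2$, so that $\sigma=\nu^{-3}$. Choose a prime $q\in[n^4,2n^4]$, and put
$$Q=q^n,\qquad w=\frac{\sigma}{\nu^2Q}.$$
Let $k$ be the least integer with $2^{1-k}\le w$. Then $k=\Theta(n\log n)$.

**A. The network.** We give the unperturbed values. All costs are $1/2$ and play no part.

For $i=1,\dots,\nu$, stage $i$ has a node $v_{i-1}$ with two loops $f,g$ and an exit link $e$ to $v_i$. The origin is $v_0$. These three links have slope 0 and reference time $\rho=7(i-1)$, with
$$b_f=2,\qquad b_g=3,\qquad b_e=2.$$
The loops have no windows. The exit has window $[\rho+4.5,\ \rho+5.5)$.

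A chain of $k$ links leads from $v_\nu$ to the destination. Its $j$-th link has $b=2$, $s=1$, $\rho=7\nu+2(j-1)$ and window $[\rho-\frac12,\rho+\frac12)$.

Take $h=3\nu+k$. After perturbation we can take $\Lambda=2^{k+1}$ and $N=O(1/\sigma)$.

**B. Its feasible routes.** Suppose that stage $i$ is reached with deviation $z=o(1)$ from its reference time. The only loop sequences that meet the exit window are $f$ then $g$, and $g$ then $f$. Write $x_i=1$ for the first and $x_i=0$ for the second. Measured from the reference time, they end at
$$(1+s_f)(1+s_g)z+b_f+b_g+\begin{cases}s_gb_f&\text{if }x_i=1,\\ s_fb_g&\text{if }x_i=0.\end{cases}$$
The coefficient of $z$ is the same for both orders. The deviation at $v_i$ is therefore
$$\alpha_iz+\lambda_i+x_i(1+s_e)(s_gb_f-s_fb_g),$$
where $\alpha_i=(1+s_f)(1+s_g)(1+s_e)$ and
$$\lambda_i=(b_f-2)+(b_g-3)+(b_e-2)+3s_f+5s_e+O(\sigma^2). \tag{3}$$
By induction all these deviations are $O(\nu\sigma)=o(1)$. The deviation at $v_\nu$ equals $Z_0+\sum_ix_iD_i$, where
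$$Z_0=\sum_i\lambda_i\prod_{j>i}\alpha_j,\qquad D_i=\mu_i(s_gb_f-s_fb_g),\qquad \mu_i=(1+s_e)\prod_{j>i}\alpha_j .$$
The link parameters in $D_i$ and $\mu_i$ are those of stage $i$, and $\mu_i=1+O(\nu\sigma)$.

A link of the final chain maps a deviation $z$ in its window to $(1+s)z+(b-2)$. Let $Z^*$ be the deviation at $v_\nu$ that leads to deviation 0 on entering the last link. Working backwards, this trajectory has deviation at most $2\sigma$ in absolute value throughout the chain.

A difference from $Z^*$ grows on each link, and is multiplied by $2^{k-1}(1+o(1))$ before the last one. Put $D_0=Z_0-Z^*$ and $x_0=1$. Since $2^{1-k}\le w<2^{2-k}$, we obtain
$$\Bigl|\sum_{i=0}^\nu x_iD_i\Bigr|\le\frac w8\ \Longrightarrow\ \text{the route is feasible}\ \Longrightarrow\ \Bigl|\sum_{i=0}^\nu x_iD_i\Bigr|\le w. \tag{4}$$

**C. A feasible route exists.** First let the noise be continuous and uniform on $[-\sigma,\sigma]$. By (3), $D_0$ is a sum of $\nu$ independent centred terms of size $O(\sigma)$, plus an error $O(\sigma)$. By Chebyshev's inequality, $|D_0|\le\nu^{2/3}\sigma$ with probability $1-o(1)$.

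Reveal the stages in the order $\nu,\nu-1,\dots,1$. Condition on the stages after $i$ and on $b_f,b_g,s_e$ of stage $i$. Then $D_i$ is a sum of two independent centred uniform variables, with half-widths $(2+o(1))\sigma$ and $(3+o(1))\sigma$. Its conditional density is therefore at least $1/(7\sigma)$ on $[-\sigma/2,\sigma/2]$.

We now use a covering argument of Lueker [12]. Let $J=[-\sigma/4,\sigma/4]$, $w'=w/32$ and $U=[-w',w']$. For $i=\nu,\dots,\nu/2+1$, replace $U$ by $U\cup((U+D_i)\cap J)$. Every point of $U$ is within $w'$ of a subset sum of the $D_i$ used so far.

Let $u=|U|/|J|$. In one step, each point of $J\setminus U$ is covered with probability at least $|U|/(7\sigma)=u/14$. The increment $\Delta$ of $u$ thus satisfies
$$0\le\Delta\le u,\qquad \mathbb E\Delta\ge u(1-u)/14 .$$
The quantity $\Phi=1/u-1$ decreases by at least $\Delta/(2u^2)$. Its conditional expectation after the step is therefore at most $\frac{27}{28}\Phi$.

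Initially $\Phi\le\sigma/w'$, and always $|J\setminus U|\le\sigma\Phi$. After the $n^2$ steps, Markov's inequality gives
$$\Pr(|J\setminus U|\ge w')\le(27/28)^{n^2}(\sigma/w')^2=o(1).$$
So with probability $1-o(1)$, every point of $J$ is within $w/16$ of a subset sum of $D_{\nu/2+1},\dots,D_\nu$.

Each of $D_{\nu/2},\dots,D_1$ lies in $[\sigma/8,\sigma/4]$ with conditional probability at least $1/56$. The same holds for $[-\sigma/4,-\sigma/8]$. With probability $1-o(1)$ there are at least $\nu/200$ of each kind. Adding those of the appropriate sign to $D_0$, one at a time, brings the sum into $J$. The other half of the stages then gives $|\sum x_iD_i|\le w/16$.

The discrete noise can be coupled with the continuous noise so that each parameter changes by $O(2^{-B})$. This changes the sum by $O(\nu^22^{-B})\le w/16$. By (4), part (a) follows.

**D. Embedding a random matrix.** Put $a_i=\lfloor D_i/w\rfloor\bmod Q$ for $0\le i\le\nu$. Associate with $D_i$, $i\ge1$, the slope $s_g$ of stage $i$. Associate with $D_0$ the parameter $b$ of the first link of the final chain.

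Draw all other parameters first. Then draw the associated ones in the order $i=\nu,\dots,1,0$. At its turn, $D_i$ is an affine function of its parameter, with coefficient $2+o(1)$ if $i\ge1$ and $\frac12+o(1)$ if $i=0$. Later draws do not change it.

Thus $D_i$ is uniform on an arithmetic progression of length $\Theta(\sigma)$ and step $O(2^{-B})$. The residue $a_i$ has period $Qw=\sigma/\nu^2$ in $D_i$. Its conditional distribution is therefore within total variation distance
$$O(\nu^{-2}+2^{-B}/w)=O(\nu^{-2})$$
of the uniform distribution on $\mathbb Z_Q$.

Now let $M\in\{0,\dots,q-1\}^{n\times(\nu+1)}$ be uniform, and prescribe
$$a_i=\sum_{j=0}^{n-1}M_{ji}q^j .$$
Draw each associated parameter conditionally on its prescribed residue. The admissible values are the grid points of $O(\nu^2)$ computable intervals, so this takes polynomial time. The resulting network is within total variation distance $O(1/\nu)$ of a full perturbation.

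**E. Recovering a short vector.** Suppose that the algorithm returns a feasible route, with choices $x$. By (4), the integer $r=\sum_ix_i\lfloor D_i/w\rfloor$ satisfies $|r|\le\nu+2$, and
$$\sum_ix_ia_i\equiv r\pmod{q^n}.$$
As in [13], we treat the carries of this addition as small errors. Put $y=Mx$ over the integers, and define
$$c_0=-r,\qquad c_{j+1}=(y_j+c_j)/q\quad(0\le j<n).$$
The congruence shows successively that every $c_{j+1}$ is an integer. Since $0\le y_j\le(\nu+1)(q-1)$, induction gives $|c_j|\le\nu+2$. With $c=(c_0,\dots,c_{n-1})$ we have
$$Mx+c\equiv0\pmod q,\qquad \|(x,c)\|_2\le3n^{5/2}.$$
The vector $(x,c)$ is nonzero because $x_0=1$.

Finally, let $A=[A_1\,|\,A_2]$ be uniform over $\mathbb Z_q$, where $A_1$ has $\nu+1$ columns and $A_2$ is square. With probability $1-o(1)$ the matrix $A_2$ is invertible, and then $M=A_2^{-1}A_1$ is uniform. Parts D and E give a nonzero vector of norm at most $\beta=3n^{5/2}$ in the kernel of $A$ modulo $q$, with probability at least $1/2-o(1)$. Since $q\ge n^4$, (SIS) applies and proves part (b). □

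Consequently, suppose that this approximation of SIVP requires time $2^{\Omega(n)}$. Then even full perturbation does not permit the running time $\Lambda^{o(1/\log\log\Lambda)}N^{O(1)}$.

## 6. FUTURE RESEARCH

When only events and tolls are random, Theorems 3 and 4 determine the exponent of Λ under randomized SETH. Under full perturbation a gap remains between the upper bound Λ and the conditional lower bound $\Lambda^{\Omega(1/\log\log\Lambda)}$. The proof of Theorem 5 also needs loops, so that two routes can share the same perturbed slopes. We do not know whether it extends to fully perturbed acyclic networks.

The polynomial factors in Theorems 1 and 3 are large, and we have not tried to reduce them. An implementation would refine the grid only where plausible and safe routes disagree, as in [4]. It would be useful to know whether such a rule allows Λ to be replaced by the expansion along nearly optimal routes alone.

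## REFERENCES

1. A. ABBOUD, K. BRINGMANN, D. HERMELIN and D. SHABTAY, *SETH-Based Lower Bounds for Subset Sum and Bicriteria Path*, ACM Trans. Algorithms, 2022, *18*, article 6.
2. M. AJTAI, *Generating Hard Instances of Lattice Problems*, Proc. STOC, 1996, p. 99-108.
3. R. BEIER and B. VÖCKING, *Typical Properties of Winners and Losers in Discrete Optimization*, SIAM J. Comput., 2006, *35*, p. 855-881.
4. N. BOLAND, M. HEWITT, L. MARSHALL and M. SAVELSBERGH, *The Continuous-Time Service Network Design Problem*, Oper. Res., 2017, *65*, p. 1303-1321.
5. T. BRUNSCH and H. RÖGLIN, *Improved Smoothed Analysis of Multiobjective Optimization*, J. ACM, 2015, *62*, article 4.
6. K. L. COOKE and E. HALSEY, *The Shortest Route Through a Network with Time-Dependent Internodal Transit Times*, J. Math. Anal. Appl., 1966, *14*, p. 493-498.
7. C. GENTRY, C. PEIKERT and V. VAIKUNTANATHAN, *Trapdoors for Hard Lattices and New Cryptographic Constructions*, Proc. STOC, 2008, p. 197-206.
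8. T. GETACHEW, M. KOSTREVA and L. LANCASTER, *A Generalization of Dynamic Programming for Pareto Optimization in Dynamic Networks*, RAIRO Oper. Res., 2000, *34*, p. 27-47.
9. H. W. HAMACHER, S. RUZIKA and S. A. TJANDRA, *Algorithms for Time-Dependent Bicriteria Shortest Path Problems*, Discrete Optim., 2006, *3*, p. 238-254.
10. M. M. KOSTREVA and M. M. WIECEK, *Time Dependency in Multiple Objective Dynamic Programming*, J. Math. Anal. Appl., 1993, *173*, p. 289-307.
11. H. T. KUNG, F. LUCCIO and F. P. PREPARATA, *On Finding the Maxima of a Set of Vectors*, J. ACM, 1975, *22*, p. 469-476.
12. G. S. LUEKER, *Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems*, Random Structures Algorithms, 1998, *12*, p. 51-62.
13. V. LYUBASHEVSKY, A. PALACIO and G. SEGEV, *Public-Key Cryptographic Primitives Provably as Secure as Subset Sum*, Proc. TCC, 2010, p. 382-400.
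14. P. MARISTANY DE LAS CASAS, R. BORNDÖRFER, L. KRAUS and A. SEDEÑO-NODA, *An FPTAS for Dynamic Multiobjective Shortest Path Problems*, Algorithms, 2021, *14*, article 43.
15. D. MICCIANCIO and O. REGEV, *Worst-Case to Average-Case Reductions Based on Gaussian Measures*, SIAM J. Comput., 2007, *37*, p. 267-302.
16. A. MOITRA and R. O'DONNELL, *Pareto Optimal Solutions for Smoothed Analysts*, SIAM J. Comput., 2012, *41*, p. 1266-1284.
17. K. MULMULEY, U. V. VAZIRANI and V. V. VAZIRANI, *Matching Is as Easy as Matrix Inversion*, Combinatorica, 1987, *7*, p. 105-113.
18. A. PAJOR, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.
19. H. RÖGLIN and S.-H. TENG, *Smoothed Analysis of Multiobjective Optimization*, Proc. FOCS, 2009, p. 681-690.
20. D. A. SPIELMAN and S.-H. TENG, *Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time*, J. ACM, 2004, *51*, p. 385-463.
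21. N. VAFA and V. VAIKUNTANATHAN, *Symmetric Perceptrons, Number Partitioning and Lattices*, Proc. STOC, 2025.
22. T. ZEITZ, *NP-Hardness of Shortest Path Problems in Networks with Non-FIFO Time-Dependent Travel Times*, Inform. Process. Lett., 2023, *179*, article 106287.
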